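# Survival and fragmentation of the outlier below a discontinuous BBP transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the spectral density of a random matrix vanishes at its edge with exponent $a-1>1$, a rank-one signal undergoes a discontinuous Baik–Ben Arous–Péché (BBP) transition. Bocchi, Biroli, Cammarota and Ricci-Tersenghi argued that an informative eigenvector then persists in a window of width $N^{-1/a}$ below the threshold. We prove, for deformed GOE and reweighted Wishart matrices, that it persists in the much larger window $N^{-1/(2a-2)}$, and that this scale is sharp. Inside this window, an eigenvalue at an explicit position in the spectrum retains the full critical overlap. At its boundary, the overlap splits among several eigenvectors according to a limit law that we construct. Beyond it, every overlap vanishes and the signal follows a Breit–Wigner profile. We also obtain the limit law of the principal eigenpair on the scale $N^{-1/a}$. This establishes the conjectured finite-size scaling in distribution and corrects the predicted tail of the overlap.

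## I. Introduction

A rank-one perturbation of a large random matrix creates an isolated eigenvalue once its strength exceeds a threshold [2, 3]. Above this BBP threshold, the associated eigenvector carries information about the perturbation. At a square-root edge the overlap grows continuously from zero, and its critical law is known for the Gaussian ensembles [4].

The picture changes when the density vanishes as $(\lambda_+-\lambda)^{a-1}$ with $a>2$. The overlap formula of Benaych-Georges and Nadakuditi [5] then has a positive limit at the threshold, and their theorem on subcritical eigenvectors does not apply. Without a signal, the extreme eigenvalues at such edges follow Weibull laws. This was proved by Lee and Schnelli [6] for deformed Wigner matrices and by Kwak, Lee and Park [7] for covariance matrices.

Bocchi, Biroli, Cammarota and Ricci-Tersenghi [1] developed a theory of this discontinuous transition. Their finite-size analysis, which is heuristic, follows the outlier below the threshold until it meets the largest noise eigenvalue, at distance $N^{-1/a}$. They observe that it may continue among the noise eigenvalues, and they leave open how to describe and identify it there.

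The aim of this work is to solve that problem for both ensembles of Ref. [1]. We show that the outlier passes the first noise eigenvalues without losing its overlap. It breaks up only when their spacing has decreased to $N^{-1/2}$. We determine the overlaps before, at and after this point.

Related mechanisms are known. The Breit–Wigner spreading of a distinguished state is classical in the doorway model of nuclear physics, and Ref. [9] computes overlap distributions for Poisson and chaotic backgrounds. Resonances of a rank-one perturbation of a random diagonal matrix are analyzed in Ref. [10]. Our critical background is of a different, intermediate kind, that of Rosenzweig and Porter [11]. For deformed Wigner matrices, Ref. [8] gives local laws and eigenvector bounds for arbitrary deformations, up to factors $N^\epsilon$. The critical window requires estimates without such losses, and we prove them directly.

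## II. Spectral Theory of the Embedded Outlier

### A. Spectral measure of the signal

Let
$$M=A+\alpha\,vv^\top,\qquad \alpha>0,$$
where $v$ is uniform on the unit sphere of $\mathbb R^N$ and independent of $A$. Eigenvalues are listed in decreasing order, and $u_k$ are the eigenvectors of $M$. Put
$$\nu_N=\sum_k|v\cdot u_k|^2\delta_{\lambda_k(M)},\qquad r(z)=v^\top(z-A)^{-1}v .$$
The Sherman–Morrison formula gives
$$\int\frac{\nu_N(d\lambda)}{z-\lambda}=\frac{r(z)}{1-\alpha r(z)}.\tag{1}$$
The atoms of $\nu_N$ are therefore the solutions of $r(\lambda)=1/\alpha$, with masses $1/(\alpha^2|r'(\lambda)|)$. Almost surely they are simple eigenvalues of $M$, and any two are separated by an eigenvalue of $A$. We write $m_1^2\ge m_2^2\ge\cdots$ for the ranked masses.

### B. Structure of the edge

Call a probability density *admissible* if it is bounded, supported on a compact interval, continuous and positive inside it, and equal near the right endpoint $x_+$ to $(x_+-x)^{a-1}$ times a positive $C^2$ function. Throughout, $a>2$.

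Each ensemble below is built from $n$ i.i.d. variables $h_i\le h_+$, whose indices we call *sites*. Let $p$ be $n/N$ times their density, so that $p(h)\sim c_0(h_+-h)^{a-1}$. Set
$$\phi(w)=\int\frac{p(h)\,dh}{w-h},\qquad J=\int\frac{p(h)\,dh}{(h_+-h)^2}.$$
Near $h_+$ the derivative $p'$ is Hölder continuous. By the Plemelj–Privalov theorem, $\phi$ is $C^1$ there on the closed upper half-plane, with $\operatorname{Im}\phi=-\pi p$ on the real axis and $\phi'(h_+)=-J$.

Each ensemble also has constants $\beta\in\{0,1\}$, $\sigma>0$ and a function $Z$, specified in Secs. III and IV. We use the classical global law [12, 13]: for $z\in\mathbb C^+$, $N^{-1}\operatorname{Tr}(z-A)^{-1}\to g(z)$ in probability, where
$$w=\beta z-\sigma^2g(z)\quad\text{is the unique solution in }\mathbb C^+\text{ of }Z(w)=z.\tag{2}$$

We assume $Z'(h_+)>0$, which is the discontinuous regime of Ref. [1]. The edge is $\lambda_+=Z(h_+)$. Put $s=1/Z'(h_+)$ and define $\alpha_{\rm BBP}$ and $\chi$ by
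$$h_+=\beta\lambda_+-\sigma^2/\alpha_{\rm BBP},\qquad s=\beta+\sigma^2\chi .$$
Then $g(\lambda_+)=1/\alpha_{\rm BBP}$ and $g'(\lambda_+)=-\chi$ (Lemma 3). We also set
$$m^2=\frac1{\alpha_{\rm BBP}^2\chi},\qquad b=c_0s^a,\qquad \vartheta=\frac{\sigma^2\chi}{s}.$$
Here $m>0$ is the jump of the overlap at the transition.

For small $\Delta\alpha=\alpha-\alpha_{\rm BBP}$ of either sign, define the real pair $(\omega,E)$ near $(h_+,\lambda_+)$ by
$$E=\operatorname{Re}Z(\omega),\qquad \omega=\beta E-\sigma^2/\alpha.\tag{3}$$
Linearizing gives $E-\lambda_+\sim m^2\Delta\alpha$ and $\omega-h_+\sim sm^2\Delta\alpha$. The energy $E$ will be the position of the outlier, and $\varrho=s\,p(\omega)$ plays the role of the density of states there. The control parameter is
$$t_N=2\varrho\sqrt{N/\chi}.$$
It vanishes for $\Delta\alpha\ge0$. For $\Delta\alpha<0$,
$$t_N\sim 2b\,\chi^{-1/2}N^{1/2}\,(m^2|\Delta\alpha|)^{a-1}.\tag{4}$$

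## III. The deformed GOE ensemble

Let $A=\operatorname{diag}(h_1,\dots,h_N)+\sigma W$, where the $h_i$ have an admissible density and $W$ is an independent real symmetric matrix. The entries $\sqrt N W_{ij}$, $i\le j$, are independent and centered. They have one fixed law on the diagonal and one off it, both with finite fourth moment, and the off-diagonal variance is one. The *Gaussian case* is the GOE, with diagonal variance two.

Here $n=N$, $\beta=1$ and $Z(w)=w+\sigma^2\phi(w)$. Our assumption reads $\sigma^2J<1$, and
$$\alpha_{\rm BBP}=\frac1{\phi(h_+)},\qquad s=\frac1{1-\sigma^2J},\qquad \chi=sJ,\qquad \vartheta=\sigma^2J .$$
Equation (3) becomes $\operatorname{Re}\phi(\omega)=1/\alpha$ and $E=\omega+\sigma^2/\alpha$.

## IV. Reweighted Wishart ensemble

Let $A=T^{-1}\sum_{i=1}^Tf_i\,\xi^i(\xi^i)^\top$, with $q=N/T$ fixed. The weights $f_i\ge0$ are i.i.d. with an admissible density ending at $f_{\max}$. The entries of the $\xi^i$ are independent of the weights and i.i.d., with a fixed centered law of variance one and finite fourth moment. In the *Gaussian case* they are standard normal.

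We take $n=T$, $h_i=-1/(qf_i)$, $\beta=0$, $\sigma=1$ and $Z(w)=-1/w+\phi(w)$. Our assumption reads $\mathbb E[f^2/(f_{\max}-f)^2]<q$, and
$$\alpha_{\rm BBP}=qf_{\max},\qquad s=\chi=\frac1{\alpha_{\rm BBP}^2-J},\qquad\vartheta=1 .$$
Equation (3) becomes $\omega=-1/\alpha$ and $E=\alpha+\operatorname{Re}\phi(\omega)$.

## V. Finite-Size Scaling Theory Below the Threshold

### 1. Statistics of the embedded outlier

We first describe the critical object. Fix $t>0$ and $\vartheta\in(0,1]$. Let $(x_j)$ be a Poisson process of intensity $t/2$ on $[-R,R]$. Given these points, let $\xi$ be a standard Gaussian vector and $X$ an independent GOE matrix with off-diagonal variance one. Let $\nu^R$ be the spectral measure of the first basis vector for
$$H_R=\begin{pmatrix}0&\xi^\top\\ \xi&\operatorname{diag}(x_j)+\sqrt\vartheta\,X\end{pmatrix}.\tag{5}$$

**Theorem 1.** *In either ensemble, let $\alpha=\alpha_N\to\alpha_{\rm BBP}$.*

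**(i) Survival.** *Suppose $t_N\to0$. Let $\lambda_*$ be the eigenvalue of $M$ nearest to $E$, with eigenvector $u_*$. Then, in probability,*
$$|v\cdot u_*|^2\to m^2,\qquad m_2\to0 .$$
*The sequence $\sqrt N(\lambda_*-E)$ is tight. The distance from $E$ to the other eigenvalues of $M$ and to the spectrum of $A$, multiplied by $\sqrt N$, tends to infinity in probability. In the Gaussian case, $\sqrt N(\lambda_*-E)$ converges to a centered normal law with variance*
$$\chi^{-2}\Big[s^2\big(J-\tfrac Nn\phi(h_+)^2\big)+2\big(\chi-\alpha_{\rm BBP}^{-2}\big)\Big].\tag{6}$$

**(ii) Fragmentation.** *As $R\to\infty$, $\nu^R$ converges in law to a random probability measure $\nu^{t,\vartheta}$. Almost surely this measure is purely atomic and is not a point mass. Let $\mathsf w_1\ge\mathsf w_2\ge\cdots$ be its masses. In the Gaussian case, if $t_N\to t\in(0,\infty)$, then for every $k$*
$$(m_1^2,\dots,m_k^2)\Rightarrow m^2(\mathsf w_1,\dots,\mathsf w_k).$$

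**(iii) Dissolution.** *Suppose $t_N\to\infty$, and put $\Gamma=\pi\varrho/\chi$. Then $m_1\to0$ and, for all $x<x'$,*
$$\nu_N\big([E+x\Gamma,E+x'\Gamma]\big)\to m^2\int_x^{x'}\frac{du}{\pi(1+u^2)}$$
*in probability. The interval $[E-\Gamma,E+\Gamma]$ contains $(\pi/2+o_P(1))\,t_N^2$ eigenvalues of $M$.*

By Eq. (4), the informative eigenvector is lost on the scale
$$\boxed{\alpha_{\rm BBP}-\alpha\asymp N^{-1/(2a-2)}}$$
which exceeds $N^{-1/a}$ for every $a>2$. For the value $a=3$ simulated in Ref. [1], the width is $N^{-1/4}$ instead of $N^{-1/3}$. The theorem is proved in Appendices A–D.

### 2. Statistics of the principal eigenpair

The scale $N^{-1/a}$ determines whether the informative eigenvalue is the largest one.

**Theorem 2.** *Consider either ensemble in the Gaussian case. Let $\mathcal X>0$ have the Weibull law $\mathbb P(\mathcal X>x)=e^{-bx^a/a}$.*

**(a)** *If $\Delta\alpha=yN^{-1/a}$ with $y\in\mathbb R$ fixed, then*
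$$\Big(N^{1/a}(\lambda_1(M)-\lambda_+),\ |v\cdot u_1|\Big)\Rightarrow\Big(\max(m^2y,-\mathcal X),\ m\,\mathbf 1\{m^2y>-\mathcal X\}\Big).$$

**(b)** *If $\alpha_N>0$ and $N^{1/a}\Delta\alpha\to-\infty$, then*
$$\sqrt N\,(1-\alpha/\alpha_{\rm BBP})\,|v\cdot u_1|\Rightarrow|\mathcal N(0,1)| .$$

In particular, for $y\le0$,
$$\boxed{\lim_{N\to\infty}\mathbb E|v\cdot u_1|=m\exp\!\big(-b\,(m^2|y|)^a/a\big)}$$
Reference [1] predicts a tail $|y|^{-a/2}$ for this scaling function, that is, an overlap of order $N^{-1/2}|\Delta\alpha|^{-a/2}$. The limit in fact decays faster than exponentially, and the typical overlap to the left of the window has order $N^{-1/2}|\Delta\alpha|^{-1}$. The proof is in Appendix E.

## VI. Discussion and Conclusions

A discontinuous BBP transition has two finite-size scales. At $N^{-1/a}$, the informative eigenvalue ceases to be the largest. At $N^{-1/(2a-2)}$, its eigenvector breaks up. Between them the principal eigenvector is uninformative, yet the full overlap $m$ is recovered by choosing the eigenvalue nearest to $E$. This rule uses only $\alpha$ and the law of the noise, and it supplies the criterion sought in Ref. [1].

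The critical law depends on the model only through $t$ and $\vartheta$. In particular, all Gaussian reweighted Wishart matrices share a single one-parameter family. We have not found a closed form for this law, and we do not treat part (ii) for non-Gaussian entries or the borderline case $Z'(h_+)=0$.

## Appendix A: Global Limit and Cavity Identities

In Appendices A–D, $\alpha\to\alpha_{\rm BBP}$ and $\eta=\operatorname{Im}z$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. "With high probability" means with probability tending to one.

**Lemma 3.** *As $\eta\downarrow0$, $g(\lambda_++i\eta)=1/\alpha_{\rm BBP}-i\chi\eta+o(\eta)$. The measure $\nu_N$ converges weakly in probability to a probability measure whose only atom is $m^2\delta_{\lambda_+}$.*

*Proof.* By Rouché's theorem, $Z(w)=\lambda_++i\eta$ has a solution $w=h_++is\eta+o(\eta)$. Equation (2) gives the expansion.

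Since $r(z)\to g(z)$ in probability, the limit of $\nu_N$ has transform $g/(1-\alpha_{\rm BBP}g)$. By the expansion, its mass at $\lambda_+$ is $m^2$.

An atom at $x$ forces $g(x+i\eta)\to1/\alpha_{\rm BBP}$, so $w(x+i\eta)$ tends to a real number $w_0$. In the Wishart case $w_0=h_+$ at once. In the deformed case,
$$\int\frac{p(h)\,dh}{|w-h|^2}=\frac{|\operatorname{Im}g|}{\operatorname{Im}w}\le\sigma^{-2}.$$
By Fatou's lemma, $w_0$ is not interior to the support of $p$. By uniform integrability, $\phi(w_0)=1/\alpha_{\rm BBP}=\phi(h_+)$. Since $\phi$ is negative to the left of the support and strictly decreasing to its right, $w_0=h_+$. In both cases $x=Z(h_+)=\lambda_+$. ∎

We will use the following consequence.

> **(∗)** If an interval shrinking to $\lambda_+$ has $\nu_N$-mass at least $m^2-\epsilon$, then all atoms outside it have mass at most $\epsilon+o_P(1)$.

For a set $S$ of sites, define $A_S$ and vectors $y_i$ as follows.

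- In the deformed case, $A_S$ is the principal submatrix on $S$, and $y_i$ is the $i$-th column of $W$ with its diagonal entry set to zero.
- In the Wishart case, $y_i=\xi^i/\sqrt N$ and $A_S=\sum_{i\in S}qf_iy_iy_i^\top$.

Let $G_S=(z-A_S)^{-1}$, padded with zeros to size $N$ if necessary, and $g_S=N^{-1}\operatorname{Tr}G_S$. For $i\notin S$, put
$$\Omega_i=\beta(z-\sigma W_{ii})-\sigma^2y_i^\top G_Sy_i,\qquad k_i=\beta\mathbf e_i+\sigma G_Sy_i,$$
where $\mathbf e_i$ is the coordinate vector. The Schur complement and Sherman–Morrison formulas give, in the two cases respectively,
$$G_{S\cup i}-G_S=\frac{k_ik_i^\top}{\Omega_i-h_i},\qquad k_i^\top k_i=\Omega_i'(z),\qquad |k_i|^2=\frac{\operatorname{Im}\Omega_i}{\eta}.\tag{A1}$$
The fourth-moment variance bound for quadratic forms and the identity $\operatorname{Tr}G_SG_S^*=N|\operatorname{Im}g_S|/\eta$ give
$$\mathbb E[\Omega_i\mid A_S]=\beta z-\sigma^2g_S,\qquad \operatorname{Var}(\Omega_i\mid A_S)\le\frac CN\Big(1+\frac{|\operatorname{Im}g_S|}\eta\Big).\tag{A2}$$

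## Appendix B: Derivation of the Stieltjes Transform near the Outlier

Set $\ell=N^{-1/2}+p(\omega)$ and $x_i=\sqrt N(h_i-\omega)$. Let $\epsilon_N$ be the supremum of $|p'|$ within distance $N^{-1/2}\log N$ of $\omega$, so that $\epsilon_N\to0$. Choose $L_N\to\infty$ with $L_N\le\log N$ and $\epsilon_NL_N^2\to0$. When $t_N$ is bounded, define for fixed $L\ge0$
$$S_L=\{i:\ |x_i|\notin(L,L_N]\}.$$

In this appendix, $S$ is either the set of all sites or, when $t_N$ is bounded, one of the sets $S_L$. We compute $\Omega_i$ from $S\setminus\{i\}$, so it is independent of $h_i$. At $z=E+i\eta$, write
$$\delta=\Omega_1-\omega,\qquad d=\mathbb Eg_S-\frac1\alpha,\qquad D_i=\operatorname{Tr}(G_S-G_{S\setminus i})=\frac{\mathbf 1_{i\in S}\,\Omega_i'}{\Omega_i-h_i}.$$
By (A1), $|D_i|\le1/\eta$.

**Proposition 4.** *There are constants $K,C$, independent of $L$, such that for each fixed $u\ge K$, $\eta=u\ell$ and all large $N$,*
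$$\operatorname{Var}g_S\le \frac CN,\qquad |d+i\chi\eta|\le C\ell,\qquad \|\delta\|_2\le C\eta,\qquad\|D_1\|_2\le C.\tag{B1}$$
*Moreover,*
$$d=\begin{cases}-i\chi\eta-i\pi\varrho+o(\ell)&\text{if $S$ is the set of all sites},\\ -i\chi\eta+o(\ell)&\text{if }S=S_0.\end{cases}\tag{B2}$$

*Proof.* Let $Y(\eta)=\|g_S-1/\alpha\|_2$. In Steps 1 and 2 we assume
$$\ell\le\eta\le\eta_1,\qquad Y(\eta)\le(\chi+2)\eta,\tag{B3}$$
where $\eta_1$ is a small constant. Step 3 removes this assumption.

*Step 1: fluctuations.* Equations (3) and (A2), with $|D_1|/N\le\eta$, give $\|\delta\|_2\le C\eta$.

The function $\phi$ is $C^1$ near $h_+$, and $|\operatorname{Im}\phi|\le\pi\|p\|_\infty$ everywhere. Hence $|\operatorname{Im}\phi(w)|\le\pi p(\omega)+C|w-\omega|$ on $\mathbb C^+$. Integrating over $h_1$ alone and using (A1),
$$\mathbb E_{h_1}|D_1|^2\le\frac Nn\,\frac{\operatorname{Im}\Omega_1\,|\operatorname{Im}\phi(\Omega_1)|}{\eta^2}\le C\Big(1+\frac{|\delta|^2}{\eta^2}\Big).\tag{B4}$$
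Thus $\|D_1\|_2\le C$.

Let $\mathbb E_i$ denote conditioning on the variables that define $A_{\{1,\dots,i\}}$. The standard martingale decomposition [14] reads
$$g_S-\mathbb Eg_S=\frac1N\sum_i(\mathbb E_i-\mathbb E_{i-1})D_i.\tag{B5}$$
It gives $\operatorname{Var}g_S\le C/N$. By (A2),
$$\operatorname{Var}\Omega_1\le C/N,\qquad \mathbb E\delta=i\beta\eta-\sigma^2d+O(1/N).\tag{B6}$$

*Step 2: the mean.* Let $\psi$ be the part of the integral $\phi$ coming from the deleted values of $h$. Thus $\psi=0$ when all sites are kept. By (A1) and exchangeability, we have exactly
$$\begin{aligned}\mathbb Eg_S&=\mathbb E(\phi-\psi)(\Omega_1)&&\text{(deformed)},\\ z\,\mathbb Eg_S-1&=-\mathbb E\big[\Omega_1(\phi-\psi)(\Omega_1)\big]&&\text{(Wishart)}.\end{aligned}\tag{B7}$$
The second line uses $zG_S-I=A_SG_S$ and $qf_iy_i^\top G_Sy_i=-\Omega_i/(\Omega_i-h_i)$ for $i\in S$.

Fix a small $c>0$ and let $\mathcal G=\{|\Omega_1-h_+|\le c,\ |y_1|^2\le2\}$. If $\eta_1\le c$ is small enough in terms of $c$, Chebyshev's inequality gives $\mathbb P(\mathcal G^c)=O_c(1/N)$.

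In the deformed case $\operatorname{Im}\Omega_1\ge\eta$. In the Wishart case $|\operatorname{Im}(1/\Omega_1)|\ge\eta/|y_1|^2$, and $\Omega_1/(\Omega_1-h)=qf/(qf+1/\Omega_1)$. Since admissible densities are bounded, both integrands in (B7) are at most $C(\log N+|y_1|^2)$ in modulus. Also $\mathbb E[|y_1|^2;|y_1|^2>2]\le C/N$. So $\mathcal G^c$ contributes $O_c(N^{-1}\log N)=o(\eta)$ to (B7).

On $\mathcal G$ we have $\operatorname{Im}\Omega_1\ge\eta/C$ and
$$\phi(\Omega_1)=\operatorname{Re}\phi(\omega)-i\pi p(\omega)-J\delta+O(\varepsilon(c)|\delta|),\tag{B8}$$
where $c\le\varepsilon(c)\to0$ as $c\to0$.

To estimate $\psi$, put $\mathcal L_\rho(\delta)=\int_{-\rho}^\rho(\delta-x)^{-1}dx$. Then $|\mathcal L_\rho(\delta)|\le\pi+2|\delta|/\operatorname{Im}\delta$, and $\mathcal L_\rho(\delta)\to-i\pi$ as $|\delta|/\rho\to0$. For $S=S_L$, on $\mathcal G$,
$$\psi(\Omega_1)=p(\omega)\big[\mathcal L_{L_N/\sqrt N}(\delta)-\mathcal L_{L/\sqrt N}(\delta)\big]+O\Big(\frac{\epsilon_NL_N^2}{N\eta}\Big).\tag{B9}$$
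Consequently $\Pi=i\pi p(\omega)+\mathbb E[\psi(\Omega_1);\mathcal G]$ satisfies $|\Pi|\le C\ell$.

Insert (B6) and (B8) into (B7) and use Eq. (3). Up to errors $O(\varepsilon(c)\eta)+o(\eta)$, the two lines become
$$(1-\sigma^2J)\,d=-iJ\eta-\Pi,\qquad(\alpha^2-J)\,d=-i\eta-\Pi .$$
In the second equation, the discarded products are $O(\eta^2)$. In both ensembles, therefore,
$$d=-i\chi\eta-s\Pi+O(\varepsilon(c)\eta)+o(\eta),\tag{B10}$$
uniformly under (B3). The constant in the $O$ term does not depend on $c$.

*Step 3: continuity.* Under (B3) we have shown
$$Y(\eta)\le(\chi+C\varepsilon(c)+o(1))\eta+C\ell .$$
For small $c$ and large $K$, this is at most $(\chi+1)\eta$ whenever $\eta\ge K\ell$. Deleting $O_P(\log N)$ sites does not affect the global law, so Lemma 3 gives (B3) at a small fixed $\eta_1$. Since $Y$ is continuous, (B3) holds on all of $[K\ell,\eta_1]$.

For $\eta=u\ell\to0$, we may take $c$ arbitrarily small in (B10). This proves (B1) and the first line of (B2). For $S=S_0$, we have $\sqrt N|\delta|/L_N\to0$ in probability, and the bracket in (B9) is bounded in $L^2$ on $\mathcal G$. Hence $\Pi=o(\ell)$, which proves the second line. ∎

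## Appendix C: Finite-$N$ Continuation and Dissolution of the Outlier

Write $v=\gamma/|\gamma|$ with $\gamma$ standard Gaussian, and let $y_0=\gamma/\sqrt N$. At $z=E+\zeta/\sqrt N$, define
$$\mathsf g_S(\zeta)=\sqrt N\Big(g_S-\frac1\alpha\Big),\qquad \mathsf r_S(\zeta)=\sqrt N\Big(y_0^\top G_Sy_0-\frac{|y_0|^2}\alpha\Big).$$
We drop the subscript when all sites are present, so $\mathsf r=\sqrt N|y_0|^2(r-1/\alpha)$. Averaging over $\gamma$ gives
$$\mathbb E_\gamma|\mathsf r_S-\mathsf g_S|^2\le C\big(1+|\operatorname{Im}g_S|/\eta\big).\tag{C1}$$

Both functions map $\mathbb C^+$ to the lower half-plane. A family of such functions that is bounded at one point is locally uniformly bounded. Hence, when $t_N$ is bounded, (B1) and (C1) make $\mathsf g_S$ and $\mathsf r_S$ tight for locally uniform convergence on $\mathbb C^+$. The bounds are asymptotically independent of $L$.

**Proof of Theorem 1(iii).** Here $\ell\sim p(\omega)\gg N^{-1/2}$. By Proposition 4 and (C1),
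$$\ell^{-1}\big(r(E+\ell\zeta)-1/\alpha\big)\to-\chi\zeta-i\pi s$$
in probability for $\zeta=iu$, $u\ge K$. Vitali's theorem extends this to $\mathbb C^+$. By Eq. (1), the image of $\nu_N$ under $\lambda\mapsto(\lambda-E)/\ell$ has limiting transform $m^2/(\zeta+i\pi s/\chi)$. This is the stated Cauchy law. It has mass $m^2$ and no atoms, so (∗) gives $m_1\to0$.

The same limit holds with $r$ replaced by the normalized trace. Stieltjes inversion then shows that $(N\ell^2)^{-1}\sum_k\delta_{(\lambda_k(A)-E)/\ell}$ converges vaguely to $s\,dx$. By interlacing, the required count is asymptotic to $2N\varrho\Gamma=\pi t_N^2/2$. ∎

The next lemma shows that deleting the sites closest to $\omega$ opens a gap around $E$.

**Lemma 5.** *Let $t_N$ be bounded and $e_k=\sqrt N(\lambda_k(A_{S_0})-E)$. In probability,*
$$\min_k|e_k|\to\infty,\qquad\sum_ke_k^{-2}\to\chi .$$
*The variables $\mathsf g_{S_0}(0)$ and $\zeta_0=\mathsf r_{S_0}(0)/\chi$ are tight. Locally uniformly on $\mathbb C$,*
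$$\mathsf g_{S_0}(\zeta)=\mathsf g_{S_0}(0)-\chi\zeta+o_P(1),\qquad \mathsf r_{S_0}(\zeta)=-\chi(\zeta-\zeta_0)+o_P(1).\tag{C2}$$
*The same holds if site $1$ is omitted.*

*Proof.* The function
$$\Theta(\eta)=-\frac{\operatorname{Im}g_{S_0}(E+i\eta)}\eta=\sum_k\frac1{e_k^2+N\eta^2}$$
is decreasing. By (B2), both $\mathbb E\Theta(K\ell)$ and $\mathbb E\Theta(2K\ell)$ tend to $\chi$. Since $\sqrt N\ell\asymp1$, an $e_k$ in a fixed bounded interval contributes at least a positive constant to $\Theta(K\ell)-\Theta(2K\ell)$. Hence $\min|e_k|\to\infty$.

For fixed $\eta$ and large $N$, $\Theta(K\ell)\ge\Theta(\eta)$. By Lemma 3, the limit of $\Theta(\eta)$ is arbitrarily close to $\chi$ when $\eta$ is small. Together with $\mathbb E\Theta(K\ell)\to\chi$, this gives $\Theta(K\ell)\to\chi$ in probability. Therefore $\sum e_k^{-2}\to\chi$ and $\sum e_k^{-4}\to0$.

Let $\gamma_{0k}$ be the coordinates of $\gamma$ in the eigenbasis of $A_{S_0}$. Chebyshev's inequality gives $\sum\gamma_{0k}^2e_k^{-2}\to\chi$. Now (C2) follows from
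$$\frac1{\zeta-e_k}+\frac1{e_k}=-\frac{\zeta}{e_k^2}(1+o_P(1)),$$
which holds uniformly in $k$. Tightness at $0$ follows from tightness on $\mathbb C^+$. Omitting site $1$ changes $g_{S_0}$ by $O(1/N)$ in $L^2$, so the argument still applies. ∎

**Proof of Theorem 1(i).** Take $L_N$ to grow so slowly that also $t_NL_N\to0$. Then $S_0$ contains all sites with high probability. By (C2) and Hurwitz's theorem, $\mathsf r$ has one zero at $\zeta_0+o_P(1)$, with derivative $-\chi+o_P(1)$. Its other zeros leave every compact set. The mass of this atom is $|y_0|^2/(\alpha^2|\mathsf r'|)\to m^2$, and (∗) gives $m_2\to0$.

It remains to prove the normal limit in the Gaussian case. Work with $S=S_0$ at $\eta=u\ell$, with $u$ large and fixed. Apply Burkholder's inequality, in Rosenthal's form, to (B5). Using (B4) and $|D_i|\le1/\eta$, and then the Gaussian fourth-moment version of (A2), we get
$$\mathbb E|\mathsf g_S-\mathbb E\mathsf g_S|^4\le C\big(1+\eta^{-4}\mathbb E|\delta|^4\big)\le C'\big(1+u^{-4}\,\mathbb E|\mathsf g_S-\mathbb E\mathsf g_S|^4\big).$$
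For large $u$, all these quantities are therefore bounded. In particular, $|\delta|^2/\eta^2$ is uniformly integrable.

Lemma 5 without site $1$ gives $\Omega_1'\to s$ and $\operatorname{Im}\Omega_1/\eta\to s$ in probability. Thus $D_1-s/(h_+-h_1)\to0$ in probability. By (B4), (B8), (B9) and uniform integrability,
$$\frac nN\,\mathbb E|D_1|^2\le\eta^{-2}\,\mathbb E\big[\operatorname{Im}\Omega_1\,|\operatorname{Im}(\phi-\psi)(\Omega_1)|\big]\to s^2J .$$
The limit equals $n/N$ times the second moment of $s/(h_+-h_1)$, so $D_1$ converges in $L^2$. From (B2), (B5) and (C2),
$$\mathsf g(0)=\frac s{\sqrt N}\sum_i\Big(\frac1{h_+-h_i}-\mathbb E\frac1{h_+-h_i}\Big)+o_P(1).$$
This is asymptotically normal with variance $s^2(J-\frac Nn\phi(h_+)^2)$.

Given $A$, the sum
$$\mathsf r(0)-\mathsf g(0)=-\sum_k(\gamma_{0k}^2-1)\Big(\frac1{e_k}+\frac1{\alpha\sqrt N}\Big)$$
has uniformly small coefficients, whose squares sum to $\chi-\alpha_{\rm BBP}^{-2}+o_P(1)$. By Lyapunov's theorem it is asymptotically normal and independent of $\mathsf g(0)$. Since $\sqrt N(\lambda_*-E)=\mathsf r(0)/\chi+o_P(1)$, Eq. (6) follows. ∎

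## Appendix D: Derivation of the Critical Law

We prove Theorem 1(ii). The entries are Gaussian, and $\sqrt Np(\omega)\to\tau=t\sqrt\chi/(2s)$.

Given $S_0$, the variables $x_i$ with $i\notin S_0$ are i.i.d. Their density is uniform on $[-L_N,L_N]$ up to a factor $1+O(\epsilon_NL_N)$, and their number is $(2\tau+o_P(1))L_N$. At a cost $o(1)$ in total variation, we take them to be exactly uniform.

*Step 1: distant sites are negligible.* We claim that, for fixed $\zeta\in\mathbb C^+$ and $\epsilon\in(0,1)$,
$$\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P\big(|\mathsf r(\zeta)-\mathsf r_{S_L}(\zeta)|>\epsilon\big)=0.\tag{D1}$$

Condition on $S_L$, $A_{S_L}$, $\gamma$ and the moduli $|x_i|$ of the missing sites. Their signs remain independent and symmetric. Insert these sites one at a time. By (A1), inserting $i$ into the current set $S$ changes $\mathsf g_S$ and $\mathsf r_S$ by
$$\frac{\Omega_i'}{\Lambda_i-x_i}\quad\text{and}\quad\frac{\kappa_i^2}{\Lambda_i-x_i},\qquad\text{where}\quad \Lambda_i=\sqrt N(\Omega_i-\omega),\quad\kappa_i=\gamma^\top k_i .$$

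Stop when $|\mathsf g_S|$ or $|\mathsf r_S|$ exceeds a constant $B$. Let $F_i$ denote either numerator. Before stopping, (A1), (A2) and $|G_Sy_0|^2=|\operatorname{Im}\mathsf r_S|/\operatorname{Im}\zeta$ bound the conditional second moments of $\Lambda_i$ and $F_i$ by $C_B(1+\beta\gamma_i^4)$. On the event $|\Lambda_i|\le|x_i|/2$,
$$\Big|\frac{F_i}{\Lambda_i-x_i}+\frac{F_i}{x_i}\Big|\le\frac{2|F_i||\Lambda_i|}{x_i^2}.$$
The terms $F_i/x_i$ are martingale differences, because $F_i$ is independent of the sign of $x_i$.

Up to the stopping time, consider the total variance of this martingale, the expected sum of the remainders, and the probability that some $|\Lambda_i|$ exceeds $|x_i|/2$. Each is at most
$$C_B\,\mathbb E\sum_{i\notin S_L}\frac{1+\beta\gamma_i^4}{x_i^2}\le\frac{C_B'}L .$$
By Doob's and Markov's inequalities, both stopped processes stay within $\epsilon$ of their initial values, except with probability $O_{B,\epsilon}(1/L)$. If the initial moduli are at most $B-1$, stopping then never occurs. The initial values are tight uniformly in $L$, so (D1) follows.

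*Step 2: the remaining finite block.* Condition on $S_0$, $A_{S_0}$ and the coordinates $\gamma_{0k}$. In the deformed case, omit from $|y_0|^2$ the coordinates outside $S_0$ when defining $\zeta_0$. This changes $\zeta_0$ by $o_P(1)$ and makes it measurable with respect to the conditioning. Put
$$x_0=s\zeta_0-\sigma^2\mathsf g_{S_0}(0),\qquad \tilde x_i=\frac{\sqrt\chi}{s}(x_i-x_0),\qquad I=\{i\notin S_0:|\tilde x_i|\le R\}.$$
The shift $x_0$ is tight. Conditionally, $(\tilde x_i)_{i\in I}$ therefore converges to a Poisson process on $[-R,R]$ of intensity $\tau s/\sqrt\chi=t/2$.

The block version of (A1) is
$$\mathsf r_{S_0\cup I}=\mathsf r_{S_0}+\kappa^\top\big(\Lambda-\operatorname{diag}(x_i)\big)^{-1}\kappa ,$$
where, for $i,j\in I$,
$$\Lambda_{ij}=\sqrt N\big[(\beta z-\omega)\delta_{ij}-\beta\sigma W_{ij}-\sigma^2y_i^\top G_{S_0}y_j\big],\qquad\kappa_i=\beta\gamma_i+\sigma\sqrt N\,y_i^\top G_{S_0}y_0 .$$

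In the eigenbasis of $A_{S_0}$ we have $\sqrt Ny_i^\top G_{S_0}y_j=\sum_k\gamma_{ik}\gamma_{jk}/(\zeta-e_k)$, with independent standard Gaussians $\gamma_{ik}$. Subtract the conditional means. By Lemma 5, setting $\zeta=0$ in the centered sums changes them by $o_P(1)$.

Lyapunov's theorem applies to the resulting sums, since $\sum_k(1+\gamma_{0k}^4)e_k^{-4}\to0$. They converge jointly to independent Gaussians, of variance $\chi(1+\delta_{ij})$ for $i\le j$ in $I$, and of variance $\chi$ for the pairs $(i,0)$. Add the independent terms containing $W_{ij}$ and $\gamma_i$, and use $\beta+\sigma^2\chi=s$. Asymptotically in law,
$$\Lambda=\big[s(\zeta-\zeta_0)+x_0\big]\mathrm{Id}-\sigma\sqrt s\,X,\qquad\kappa=\sqrt s\,\xi ,$$
with $X$ and $\xi$ as in Eq. (5). Together with (C2), this gives
$$-\frac{\mathsf r_{S_0\cup I}(\zeta_0+w/\sqrt\chi)}{\sqrt\chi}\ \Rightarrow\ Q_R(w):=w-\xi^\top\big(w-\operatorname{diag}(\tilde x)-\sqrt\vartheta X\big)^{-1}\xi.\tag{D2}$$
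The function $1/Q_R$ is the Stieltjes transform of $\nu^R$.

*Step 3: removing the cutoff.* On the event $|x_0|\le B$, take $L=sR/\sqrt\chi-B$. Then $S_0\cup I$ is obtained from $S_L$ by inserting $O_P(1)$ sites with $L<|x_i|\le L+2B$. Their selection does not depend on their vectors $y_i$. By the bounds of Step 1, each insertion changes $\mathsf g_S$ and $\mathsf r_S$ by $O_P(1/L)$. Hence (D1) also holds for $S_0\cup I$, with $R\to\infty$.

By tightness, the approximation is locally uniform on $\mathbb C^+$, and it is unaffected by the tight shift $\zeta_0$. So the left side of (D2) approximates
$$Q^{(N)}(w)=-\chi^{-1/2}\,\mathsf r(\zeta_0+w/\sqrt\chi)$$
in probability, as $N\to\infty$ and then $R\to\infty$. Holomorphic functions on $\mathbb C^+$ form a complete separable metric space. The laws of $Q_R$ are therefore Cauchy in the Prokhorov metric, and $Q_R$ and $Q^{(N)}$ converge in law to the same function $Q$.

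By (B1) and (C1), every subsequential limit $\mathsf r_\infty$ of $\mathsf r$ satisfies $\|\mathsf r_\infty(iu)+i\chi u\|_2\le C$ for all large $u$. The linear coefficient in the Nevanlinna representation of $Q$ is thus equal to one. Hence $1/Q$ is the transform of a probability measure $\nu^{t,\vartheta}$, and $\nu^R\Rightarrow\nu^{t,\vartheta}$. Every pair $(t,\vartheta)$ arises from one of our ensembles, so this limit exists for all of them.

Let $\tilde\nu_N$ be the image of $\nu_N$ under $\lambda\mapsto\sqrt\chi\,(\sqrt N(\lambda-E)-\zeta_0)$. By Eq. (1), $\tilde\nu_N\Rightarrow m^2\nu^{t,\vartheta}$ vaguely.

*Step 4: individual atoms.* Now let $e_k$ and $\gamma_{0k}$ refer to the full matrix $A$. Since $\mathsf g$ is tight, so is the number of $e_k$ in any bounded interval. By interlacing, the same holds for the atoms of $\tilde\nu_N$. The limit is therefore purely atomic.

The smallest $\gamma_{0k}^2$ among these $e_k$ is bounded below in probability. An atom at $\zeta$ has mass at most $|y_0|^2(\zeta-e_k)^2/(\alpha^2\gamma_{0k}^2)$ for every $k$, and some $e_k$ lies between any two atoms. Thus atoms whose distance tends to zero have masses tending to zero, and no mass is merged in the limit.

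It follows that the ranked masses converge in every bounded window whose endpoints carry no limiting mass. Large windows capture nearly all the mass $m^2$, and (∗) controls the atoms outside them. This proves the convergence of $(m_1^2,\dots,m_k^2)$.

Finally, we show that $\nu^{t,\vartheta}$ is not a point mass. Take $z=E+iK\ell$, and compute $\Omega_i$ from all the other sites. By (B1) and independence,
$$\mathbb E\sum_i\mathbf 1\{|x_i|\le B\}\,N|\Omega_i-\omega|^2\le CB .$$
A site with $|x_i|\le B$ exists with probability tending to $1-e^{-2\tau B}$. For such a site, $|\Omega_i-h_i|=O_P(N^{-1/2})$.

By (A1), the full resolvent $G$ satisfies $G_{ii}=1/(\Omega_i-h_i)$ in the deformed case and $y_i^\top Gy_i=h_i\Omega_i/(\Omega_i-h_i)$ in the Wishart case. Hence $\sqrt N/\|G\|$ is tight, and so is $\min|e_k|$. With probability close to one, the measure $\sum\gamma_{0k}^2\delta_{e_k}$ representing $\mathsf r$ therefore keeps a positive mass in a fixed compact set. So $Q$ is almost surely not affine, as required. ∎

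## Appendix E: Derivation of the Law of the Principal Eigenpair

We prove Theorem 2. Let $\omega(y)$ and $E(y)$ be given by Eq. (3) with $\Delta\alpha=yN^{-1/a}$. For fixed $y$ we have $t_N=O(N^{1/a-1/2})\to0$, so Theorem 1(i) applies. We choose $L_N$ as in its proof.

The next lemma yields the Weibull law of Refs. [6, 7] under our hypotheses on the density.

**Lemma 6.** *Fix $y$, and let $n_h=\#\{i:h_i>\omega\}$ and $n_A=\#\{k:\lambda_k(A)>E\}$. With high probability, $\min(n_h,1)\le n_A\le n_h$.*

*Proof.* Compute $\Omega_i$ from all the other sites. Lemma 5 without site $1$ gives $\Omega_1(E)=\omega+O_P(N^{-1/2})$. This variable is independent of $h_1$, and $\mathbb En_h$ is bounded. Hence, with high probability, every site with $h_i>\omega$ satisfies
$$\Omega_i(E)<\omega+L_N/\sqrt N<h_i .$$
Positive definiteness of $E-A$ would require $\Omega_i(E)>h_i$. This proves the lower bound.

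For the upper bound, let $S=\{i:x_i<-L_N\}$. With high probability it omits exactly $n_h$ sites. Let $\gamma',\gamma''$ be new standard Gaussian vectors and $\gamma_*$ a new standard Gaussian scalar. The sum
$$U=\frac1N\sum_{i\in S}\frac{(\gamma_i')^2}{\omega-h_i}$$
has variance $O(1/N)$. Its mean differs from $\operatorname{Re}\phi(\omega)$ by $O(N^{-(a-1)/a}\log N+\epsilon_NL_NN^{-1/2})$. Thus $U=\operatorname{Re}\phi(\omega)+O_P(N^{-1/2})$.

Condition on the $h_i$. We use Slepian's inequality, as in Gordon's comparison method [15]: if two continuous Gaussian processes on a compact set have the same means and variances, the one with larger covariances has the stochastically smaller maximum.

In the deformed case, compare over unit vectors $u\in\mathbb R^S$ the processes
$$u^\top A_Su+\sigma\sqrt{2/N}\,\gamma_*\qquad\text{and}\qquad\sum_{i\in S}h_iu_i^2+\frac{2\sigma}{\sqrt N}\,\gamma'\cdot u .$$
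Their covariances differ by $2\sigma^2(1-u\cdot u')^2/N\ge0$. Completing squares bounds the second process by $\omega+\sigma^2U$.

In the Wishart case, $\lambda_1(A_S)^{1/2}$ is the maximum of $\sum_{i\in S}c_i\,y_i\cdot u$ over $|u|=1$ and $\sum|h_i|c_i^2=1$. Compare
$$\sum_{i\in S}c_i\,y_i\cdot u+\frac{|c|\gamma_*}{\sqrt N}\qquad\text{and}\qquad\frac{|c|\,\gamma''\cdot u+\gamma'\cdot c}{\sqrt N}.$$
Their covariances differ by $(|c||c'|-c\cdot c')(1-u\cdot u')/N\ge0$. Since $|c|^2/\alpha+\sum(\omega-h_i)c_i^2=1$, the Cauchy–Schwarz inequality bounds the square of the second process by $\alpha|\gamma''|^2/N+U$.

In both cases $\lambda_1(A_S)\le E+O_P(N^{-1/2})$. By interlacing, $A$ has at most $n_h$ eigenvalues above $\lambda_1(A_S)$. By Theorem 1(i), with high probability it has none within distance $O_P(N^{-1/2})$ of $E$. Hence $n_A\le n_h$. ∎

**Proof of Theorem 2(a).** For $y\le0$, Lemma 6 gives
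$$\mathbb P\big(\lambda_1(A)<E(y)\big)=\mathbb P(n_h=0)+o(1)\to\exp\big(-c_0(sm^2|y|)^a/a\big).$$
Hence $N^{1/a}(\lambda_+-\lambda_1(A))\Rightarrow\mathcal X$.

Now apply Theorem 1(i), working on events of high probability. If $\lambda_1(A)<E(y)$, then $\lambda_*>\lambda_1(A)$. So $\lambda_*=\lambda_1(M)$, and the overlap tends to $m$. Otherwise $\lambda_1(M)\ge\lambda_1(A)>\lambda_*$, and the overlap tends to zero.

In the second case, increase $y$ along a fixed fine grid until $E(y')>\lambda_1(A)$. Since $\lambda_1(M)$ increases with $\alpha$, it is at most $E(y')+O_P(N^{-1/2})$. Refining the grid gives $\lambda_1(M)=\lambda_1(A)+o_P(N^{-1/a})$, which completes the proof. ∎

**Proof of Theorem 2(b).** On the scale $N^{-1/a}$, the two largest $h_i$ converge to distinct points of a Poisson process. With probability arbitrarily close to one, some $y<0$ in a fixed finite grid therefore has $n_h=1$. By Lemma 6 at $y$ and at $0$,
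$$\lambda_2(A)<E(y)<\lambda_1(A)<\lambda_+ .$$

Write
$$r(x)=\frac{c_1}{x-\lambda_1(A)}+\tilde r(x),$$
where $c_1$ is the squared overlap of $v$ with the top eigenvector of $A$. Then $\sqrt{Nc_1}\Rightarrow|\mathcal N(0,1)|$. Lemma 5, applied at $E(y)$ and at $\lambda_+$, gives
$$\tilde r=1/\alpha_{\rm BBP}+O_P(N^{-1/a}),\qquad\tilde r'=O_P(1)$$
at both points. By monotonicity, these bounds hold between them.

Since $1/\alpha-1/\alpha_{\rm BBP}\gg N^{-1/a}$, we have $r(\lambda_+)<1/\alpha$ with high probability. Thus $\lambda_1(M)\in(\lambda_1(A),\lambda_+)$, and at this root
$$|r'|=\frac{(1/\alpha-\tilde r)^2}{c_1}+|\tilde r'|=(1+o_P(1))\,\frac{(1/\alpha-1/\alpha_{\rm BBP})^2}{c_1}.$$
The last step uses $N^{1-2/a}\to\infty$. The formula $|v\cdot u_1|^2=1/(\alpha^2|r'|)$ gives the claim. ∎
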